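# Abelian group characterizable entropy functions obey all linear rank inequalities in six variables, but not in eight

Claude

*Autonomous unpublished manuscript*

*Abstract*— Ingleton's inequality, and every linear rank inequality in at most five variables, is known to hold for entropy functions induced by finite abelian groups. We extend this to six variables. In fact, the entropy function induced by at most six subgroups of a finite abelian $p$-group is a positive multiple of the rank function of some rational vector subspaces. This statement is false for seven subgroups. We also give an inequality in eight variables that holds over every field and fails in $(\mathbb Z/4)^3$. Whether such an inequality exists in seven variables is left open.

## I. INTRODUCTION

The rates that a class of network codes can achieve are governed by the entropy functions that the class produces. Linear codes produce rank functions of vector subspaces. Codes over finite abelian groups form a larger class, so a bound proved for linear codes applies to them only if the underlying rank inequalities remain valid.

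Building on the group characterization of entropy [2], Chan [1, Theorems 3 and 4] showed that Ingleton's inequality [3] holds for abelian group characterizable functions, and traced this to the existence of common information. That settles the comparison for four variables [4]. For five variables, Dougherty, Freiling and Zeger [5] found all linear rank inequalities and derived them from common information, so these too hold for abelian groups. For six variables, Dougherty's computations [6] produced a very large but incomplete list. In the opposite direction, Khazaei and Nasirzadeh found a linear rank inequality in seventeen variables that fails for an abelian group (see [7, Section 1.1]).

We raise five to six and lower seventeen to eight. The six-variable proof uses no list of inequalities. It replaces the subgroups by subspaces, one module extension at a time. It applies to abelian groups, and we make no claim for the larger pseudo-abelian class of [1].

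Section II states the results. Section III proves the six-variable theorem, apart from a step on quiver representations that is carried out in the Appendix. Section IV treats seven and eight variables.

## II. GROUPS, LENGTHS AND RANK FUNCTIONS

Subgroups $G_1,\dots,G_n$ of a finite group $G$ induce the entropy function $\mathbf g(\alpha)=\log(|G|/|\bigcap_{i\in\alpha}G_i|)$. As in [1], let $\Upsilon_n^{ab}$ be the set of these functions for abelian $G$. Let $\Upsilon_n^{li}$ be the subset induced by subspaces of vector spaces over finite fields. We write $\operatorname{con}$ for the convex conic hull.

**Definition 1.** *A rank function over a division ring is a function $\alpha\mapsto\dim\sum_{i\in\alpha}X_i$, where the $X_i$ are finite-dimensional subspaces of a vector space. A linear rank inequality is a homogeneous linear inequality satisfied by the rank functions over all fields.*

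By [1, Theorem 2], $\Upsilon_n^{li}$ consists of the rank functions over finite fields $\mathbb F$, multiplied by $\log|\mathbb F|$.

**Theorem 1.** *Let $n\le6$, and let $\mathbf g$ be induced by $n$ subgroups of a finite abelian $p$-group. For some positive integer $d$, the function $d\,\mathbf g/\log p$ is a rank function over $\mathbb Q$, and over $\mathbb F_q$ for all but finitely many primes $q$.*

The entropy function of an abelian characterization is the sum of those of its primary components. This gives the following.

**Corollary 1.** *For $n\le6$, $\operatorname{con}\Upsilon_n^{ab}=\operatorname{con}\Upsilon_n^{li}$. Moreover, a homogeneous linear inequality in at most six variables that holds for rank functions over $\mathbb Q$ holds for all abelian group characterizable functions.*

**Theorem 2.** *For $n\ge8$, the set $\Upsilon_n^{ab}$ is not contained in the closure of $\operatorname{con}\Upsilon_n^{li}$.*

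Fix a prime $p$. Let $k$ be an algebraic closure of $\mathbb F_p$, and let $O$ be its ring of Witt vectors. Thus $O$ is a discrete valuation ring with $O/pO=k$, and its fraction field $K$ has characteristic zero. We write $\ell$ for length over $O$, and also for dimension over the division ring introduced below. Unmarked tensor products are over $O$.

**Lemma 1.** *If $\mathbf g$ is induced by subgroups of a finite abelian $p$-group, there are submodules $X_i$ of a finite-length $O$-module with $\mathbf g(\alpha)/\log p=\ell(\sum_{i\in\alpha}X_i)$.*

**Proof:** In the character group of $G$, the annihilator of $\bigcap_{i\in\alpha}G_i$ is $\sum_{i\in\alpha}G_i^\perp$. Hence $\mathbf g(\alpha)=\log|\sum_{i\in\alpha}G_i^\perp|$. The functor $-\otimes_{\mathbb Z_p}O$ is exact and preserves length. ∎

## III. LINEAR CHARACTERIZATIONS OF SIX VARIABLES

### A. The free field

Let $D$ be the free skew field over $K$ on $x_1,x_2,\dots$. A square matrix over the free algebra $K\langle x_1,x_2,\dots\rangle$ is *full* if it does not factor through a smaller size. We use two classical facts of Cohn and Amitsur [10, Ch. 7], [11].

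1) $D$ is obtained from the free algebra by universally inverting all full matrices.
2) Any finitely many full matrices become invertible under some substitution of $d\times d$ matrices over the infinite field $K$, for some $d$.

Let $D_r$ be the division subring generated by $K$ and $x_1,\dots,x_r$, so that $D=\bigcup_rD_r$. Vector spaces over $D$ are right vector spaces.

**Lemma 2.** *Every rank function over $D$ has a positive integer multiple that is a rank function over $\mathbb Q$, and over $\mathbb F_q$ for all but finitely many primes $q$.*

**Proof:** A matrix $B$ has rank $s$ exactly when $PBP'=\operatorname{diag}(I_s,0)$ for some invertible $P,P'$. A rank function is therefore certified by a solution of finitely many polynomial equations with integer coefficients. By fact 1, a solution exists after inverting finitely many full matrices. By fact 2, one exists in $M_d(K)$, so $d$ times the function is a rank function over $K$. The Nullstellensatz replaces $K$ by a number field. Restrict scalars to $\mathbb Q$, and reduce a rational certificate modulo any prime not dividing its denominators. ∎

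The next lemma is a version of the shrunk subspace formula for noncommutative rank [12]. What matters for us is that the subspace is defined over $K$.

**Lemma 3** (Generic vectors). *Let $H$ be a finite-dimensional $K$-space, let $E,F$ be finite-dimensional $D$-spaces, and let $u\mapsto\mu_u$ be a $K$-linear map $H\to\operatorname{Hom}_D(E,F)$. Suppose that all $\mu_u$ have matrices over $D_r$ in a basis $(\varepsilon_i)$ of $E$ and some basis of $F$. For $1\le j\le m$, put $e_j=\sum_i\varepsilon_ix_{ij}$, where the $x_{ij}$ are distinct generators other than $x_1,\dots,x_r$. Then there is a subspace $U\subseteq H$ such that*
$$\delta:H\otimes_KD^m\to F,\qquad u\otimes(c_j)\mapsto\sum_j\mu_u(e_j)c_j,$$
*has rank $m\dim(H/U)+\dim\sum_{u\in U}\mu_u(E)$.*

**Proof:** Give $D\otimes_KD$ the bimodule structure $a(b\otimes c)d=ab\otimes cd$. There is a $K$-derivation $\partial_{ij}:D\to D\otimes_KD$ that sends $x_{ij}$ to $1\otimes1$ and the other generators to zero. Indeed, these values define a homomorphism from the free algebra to the square-zero extension $D\oplus(D\otimes_KD)$. It inverts full matrices, so it extends to $D$. This derivation vanishes on $D_r$.

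Let $U$ be the smallest subspace with $\ker\delta\subseteq U\otimes_KD^m$, and put $J=\delta(U\otimes_KD^m)$. Then $\delta$ has rank $m\dim(H/U)+\dim J$. It suffices to show that $\mu_u(E)\subseteq J$ for $u\in U$.

Take a basis $(u_s)$ of $U$. An element of $\ker\delta$ is a relation $\sum_{s,j}\mu_{u_s}(e_j)c_{sj}=0$. Applying $\partial_{ij}$ to each coordinate gives
$$\sum_s\mu_{u_s}(\varepsilon_i)\otimes c_{sj}\in J\otimes_KD.$$
Thus $\mu_u(\varepsilon_i)\in J$ whenever $u=\sum_s\lambda(c_{sj})u_s$ for a $K$-linear functional $\lambda$ on $D$. These vectors $u$ span $U$ by minimality. ∎

### B. Domination and extension

Let $\Lambda$ be an $O$-algebra of finite global dimension that is free of finite rank over $O$. We use the following terms.

- A *lattice* is a $\Lambda$-module that is free of finite rank over $O$.
- A *test* is a bounded complex of finitely generated $\Lambda$-modules. It is quasi-isomorphic to such a complex of projectives.
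- A *finite complex* is a test whose cohomology has finite length.
- A *linear complex* is a bounded complex of finite-dimensional $D$-spaces with an $O$-algebra action of $\Lambda$.

Morphisms are taken in the derived category.

For a bounded complex $Y$ with finite-length cohomology over $O$ or $D$, put $c(Y)=\sum_{j\le0}(-1)^j\ell(H^jY)$. A distinguished triangle $Y'\to Y\to Y''$ gives
$$c(Y)=c(Y')+c(Y'')-\ell\big(\operatorname{im}(H^0Y''\to H^1Y')\big).\tag{1}$$
Write $c(T,M)=c(\operatorname{RHom}_\Lambda(T,M))$.

**Definition 2.** *A linear complex $N$ dominates a finite complex $M$ if $c(T,N)\le c(T,M)$ for every test $T$.*

We have $\ell(H^0Y)=c(Y)+c(Y[-1])$. For large $s$, the number $(-1)^sc(Y[s])$ is the Euler characteristic of $Y$. Since tests may be shifted, domination implies
$$\ell\operatorname{Ext}^j(T,N)\le\ell\operatorname{Ext}^j(T,M)\ \text{ for all }j,\qquad\chi(T,N)=\chi(T,M),\tag{2}$$
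where $\chi$ is the alternating sum of these lengths.

The following argument is modelled on Crawley-Boevey's formula for homomorphisms to a general quiver representation [13].

**Proposition 1** (Extension). *Let $A$ be a lattice, let $V$ be an $O$-module of length $m$, and let $M'\to M\to A\otimes V$ be a distinguished triangle of finite complexes. Suppose that $N'$ dominates $M'$ and*
$$c(A,N'[1])=c(A,M'[1]).\tag{3}$$
*Then there is a distinguished triangle $N'\to N\to A\otimes D^m$ of linear complexes in which $N$ dominates $M$.*

**Proof:** The complex $N'$ is defined over some $D_r$. Take a basis of $E=\operatorname{Hom}(A,N'[1])$ defined over $D_r$, and form $e_1,\dots,e_m$ as in Lemma 3. They give a morphism $A\otimes D^m\to N'[1]$, which we complete to a triangle to define $N$.

Fix a test $T$. Apply Lemma 3 to
$$H=\operatorname{Hom}(T,A)\otimes K,\qquad F=\operatorname{Hom}(T,N'[1]),\qquad\mu_u(e)=e\circ u.$$
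Let $U^\circ\subseteq\operatorname{Hom}(T,A)$ be the full inverse image of the resulting subspace $U$. Generators of $U^\circ$ give a map $T\to A^s$, and hence a triangle $T'\to T\to A^s$.

For $Y=M'$ or $N'$, let $\rho(Y)$ be the length of the image of $\operatorname{Hom}(A^s,Y[1])$ in $\operatorname{Hom}(T,Y[1])$. By (1),
$$c(T',Y)=c(T,Y)+s\,c(A,Y[1])-\rho(Y).$$
Domination on $T'$, together with (3), gives
$$c(T,N')-\rho(N')\le c(T,M')-\rho(M').\tag{4}$$

Put $c_0=c(T,A\otimes D)$ and $\gamma=m(c_0-\dim H/U)$. The connecting map $\operatorname{Hom}(T,A\otimes D^m)\to F$ is the map $\delta$ of Lemma 3. Hence
$$c(T,N)=c(T,N')-\rho(N')+\gamma.\tag{5}$$

For $M$, use the universal coefficient sequences
$$0\to\operatorname{Ext}^j(T,A)\otimes V\to\operatorname{Ext}^j(T,A\otimes V)\to\operatorname{Tor}_1^O(\operatorname{Ext}^{j+1}(T,A),V)\to0.$$
Let $t$ be the length of the last term for $j=0$. Every finitely generated $O$-module $B$ satisfies $\ell(B\otimes V)-\ell\operatorname{Tor}_1^O(B,V)=m\operatorname{rank}B$. Therefore $c(T,A\otimes V)=mc_0+t$.

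Since $\operatorname{Hom}(T,A)/U^\circ$ is free, the image of $U^\circ\otimes V$ in $\operatorname{Hom}(T,A\otimes V)$ has colength $m\dim(H/U)+t$. All maps in this image factor through $T\to A^s$. The connecting map to $\operatorname{Hom}(T,M'[1])$ thus has image of length at most $\rho(M')+m\dim(H/U)+t$. By (1),
$$c(T,M)\ge c(T,M')-\rho(M')+\gamma.\tag{6}$$
Now (4), (5) and (6) give $c(T,N)\le c(T,M)$. ∎

**Theorem 3.** *Let $Q$ be an acyclic quiver of extended Dynkin type, with path algebra $OQ$. Every finite complex over $OQ\otimes OQ$ is dominated by a linear complex.*

The proof, by repeated use of Proposition 1, is in the Appendix.

### C. Diagrams indexed by two triples

Let $\mathcal C$ be the poset of nonempty subsets of $\{1,2,3\}$. Modules over its incidence algebra $O\mathcal C$ are commutative diagrams $(M_\alpha)$, with maps along inclusions. For the rest of this section, $\{i,j,l\}=\{1,2,3\}$.

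**Proposition 2.** *Every finite complex over $O\mathcal C\otimes O\mathcal C$ is dominated by a linear complex.*

**Proof:** Let $P_\alpha$ be the projective diagram that equals $O$ on supersets of $\alpha$ and zero elsewhere. Using diagonal inclusions, put
$$R=(P_{12}\oplus P_{13}\oplus P_{23})/P_{123},\qquad R_i=(P_{ij}\oplus P_{il})/P_{123}.$$
Let $\Theta$ be the direct sum of the seven modules $R,R_i,P_i$. The functors $\operatorname{RHom}(R,-)$, $\operatorname{RHom}(R_i,-)$ and $\operatorname{RHom}(P_i,-)$ send a diagram $M$ to
$$[M_{12}\oplus M_{13}\oplus M_{23}\to M_{123}],\qquad[M_{ij}\oplus M_{il}\to M_{123}],\qquad M_i.$$

On each of the seven modules, both displayed maps are onto. The first always has kernel $O$. The second has kernel $O$ on $R_i$ and $P_i$, and kernel zero on the others. The third functor gives $O$ on $P_i$ and zero on the others. The generator of $\operatorname{Hom}(R,P_i)$ is the composite $R\to R_i\to P_i$. Hence $\Theta$ has no higher self-extensions, and $\operatorname{End}(\Theta)^{op}=OQ$ for a star $Q$ with three arms of length two. This is type $\widetilde E_6$.

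The sequences $0\to P_{jl}\to R\to R_i\to0$, together with the definition of $R$, show that $\Theta$ generates all the $P_\alpha$ under shifts, cones and summands. So $\Theta$ is a tilting module. By the Künneth formula, so is $\Theta\otimes\Theta$, with opposite endomorphism ring $OQ\otimes OQ$.

By Rickard's theorem [15], derived Hom and tensor product with this bimodule are inverse $O$-linear equivalences of derived categories. They preserve tests and finite complexes. Being given by a bimodule, they also carry along an action of $D$, so they preserve linear complexes and domination. Apply Theorem 3. ∎

### D. Rebuilding the subspaces

We use entropy notation for polymatroids, and write $X_\alpha=\sum_{i\in\alpha}X_i$. The next lemma refines the standard decomposition of a polymatroid on three elements [4].

**Lemma 4** (Prescribed intersections). *Let $\mathbf f$ be an integer polymatroid on $\{1,2,3\}$. Let $(S_\alpha)_{\alpha\in\mathcal C}$ be an increasing family of subspaces of a finite-dimensional $D$-space $S=S_{123}$. Suppose that*
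$$\ell\big(S_{ij}/(S_i+S_j)\big)\le I_{\mathbf f}(i;j),\qquad\ell\big(S/(S_{il}+S_{jl})\big)\le I_{\mathbf f}(i;j|l).\tag{7}$$
*Then some space containing $S$ has subspaces $X_1,X_2,X_3$ with $X_\alpha\cap S=S_\alpha$ and $\dim X_\alpha=\dim S_\alpha+\mathbf f(\alpha)$ for all $\alpha$.*

**Proof:** Put $f_{ij}=I_{\mathbf f}(i;j)$ and $e=I_{\mathbf f}(i;j|l)-f_{ij}$. The number $e$ does not depend on the order of the indices. Also put
$$g=\dim S/(S_{12}+S_{23}+S_{13}),\qquad t=\max(0,g-e).$$

Let $Z$ be the space of triples $(z_{12},z_{23},z_{13})$ with $z_{ij}\in S_{ij}$ and sum zero. Its projection to $S_{ij}$ is $S_{ij}\cap(S_{il}+S_{jl})$, which contains $S_i+S_j$. Choose $t$ triples in succession. Since $Z$ is not a union of three proper subspaces, each choice can enlarge the span in every $S_{ij}/(S_i+S_j)$ where the image of $Z$ is not yet spanned. The remaining codimension is
$$r_{ij}=\max\big\{\dim S_{ij}/(S_i+S_j)-t,\ \dim S/(S_{il}+S_{jl})-g\big\}.$$

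We claim that $r_{ij}\le f_{ij}-t$. For the first entry this follows from (7). If $t=0$, the second entry is at most the first. If $t>0$, the second entry is at most $f_{ij}+e-g=f_{ij}-t$.

We can therefore choose $f_{ij}-t$ vectors $v_{ij}\in S_{ij}$ that, with $S_i+S_j$ and the chosen $z_{ij}$, span $S_{ij}$. Since $e+t\ge g$, we can also choose $e+t$ vectors $v\in S$ that span $S$ modulo $S_{12}+S_{23}+S_{13}$. Zero vectors are allowed.

Start with $X_i=S_i$ and add generators as follows. Each item uses fresh vectors $y,y'$, all independent modulo $S$.

1) For each chosen triple, add $y$, $y+z_{12}$, $y-z_{13}$ to $X_1,X_2,X_3$, respectively.
2) For each $v_{ij}$ with $i<j$, add $y$ to $X_i$ and $y+v_{ij}$ to $X_j$.
3) For each $v$, add $y$, $y'$, $y+y'+v$ to $X_1,X_2,X_3$, respectively.
4) Add $H_{\mathbf f}(i|jl)$ further fresh vectors to $X_i$.

A combination of generators lies in $S$ exactly when its fresh vectors cancel. Hence $X_\alpha\cap S=S_\alpha$. The rank function modulo $S$ has the same values of $H(i|jl)$, $I(i;j)$ and $I(i;j|l)$ as $\mathbf f$. These values determine it, so it equals $\mathbf f$. ∎

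**Proof of Theorem 1:** We may assume $n=6$. Call the submodules from Lemma 1 $X_1,X_2,X_3,Y_1,Y_2,Y_3$. The intersections
$$M_{\alpha,\beta}=X_\alpha\cap Y_\beta\qquad(\alpha,\beta\in\mathcal C)$$
form a finite-length module $M$ over $O\mathcal C\otimes O\mathcal C$. By Proposition 2, some $N$ dominates $M$. Applying (2) to the indecomposable projectives shows that $N$ has cohomology only in degree zero. We may thus regard it as a diagram of $D$-spaces, with $\dim N_{\alpha,\beta}=\ell(M_{\alpha,\beta})$.

Write $\bullet=\{1,2,3\}$. Each of the complexes
$$M_{\alpha,\beta}\to M_{\bullet,\bullet},\qquad M_{\alpha,\beta}\to M_{\alpha,\bullet}\oplus M_{\bullet,\beta}\to M_{\bullet,\bullet},\qquad M_{\alpha,\bullet}\oplus M_{\alpha',\bullet}\to M_{\alpha\cup\alpha',\bullet},$$
with the usual signs, is $\operatorname{RHom}(T,M)$ for a complex $T$ of projectives. By (2), replacing $M$ by $N$ does not increase the length of any cohomology group.

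The first two complexes show that the $N_{\alpha,\beta}$ are subspaces of $N_{\bullet,\bullet}$, and that
$$N_{\alpha,\beta}=N_{\alpha,\bullet}\cap N_{\bullet,\beta}.\tag{8}$$

Let $\bar X_\alpha$ be the image of $X_\alpha$ modulo $M_{\bullet,\bullet}$. Put $\mathbf f(\alpha)=\ell(\bar X_\alpha)=\ell(X_\alpha)-\ell(M_{\alpha,\bullet})$. Subtracting representatives in $X_\alpha$ and $X_{\alpha'}$ defines a surjection
$$(\bar X_\alpha\cap\bar X_{\alpha'})/\bar X_{\alpha\cap\alpha'}\longrightarrow M_{\alpha\cup\alpha',\bullet}/(M_{\alpha,\bullet}+M_{\alpha',\bullet}).$$
Hence the family $M_{\alpha,\bullet}$ satisfies (7). By the third complex, so does the family $N_{\alpha,\bullet}$.

Lemma 4 gives $D$-spaces $X_i^*$ with $\dim X_\alpha^*=\ell(X_\alpha)$ and $X_\alpha^*\cap N_{\bullet,\bullet}=N_{\alpha,\bullet}$. Construct $Y_j^*$ in the same way, in an ambient space that meets the first one exactly in $N_{\bullet,\bullet}$. By (8), $X_\alpha^*\cap Y_\beta^*=N_{\alpha,\beta}$. Therefore
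$$\dim(X_\alpha^*+Y_\beta^*)=\ell(X_\alpha)+\ell(Y_\beta)-\ell(M_{\alpha,\beta})=\ell(X_\alpha+Y_\beta).$$
So $\mathbf g/\log p$ is a rank function over $D$, and Lemma 2 completes the proof. ∎

## IV. SEVEN AND EIGHT VARIABLES

In this section, $H$ of a list of subspaces is the dimension of their sum. For subgroups of a finite abelian group, it is the binary logarithm of the order of their sum. The latter function lies in $\Upsilon_n^{ab}$ by character duality.

### A. Dependence on the characteristic

Seven-variable inequalities that depend on the characteristic were obtained from the Fano and non-Fano matroids in [8] and [9]. We need the following simple versions. Put
$$J=I(AB;CW|X)+I(AC;BW|Y)+I(BC;AW|Z).$$

**Lemma 5.** *Subspaces over a field of characteristic two satisfy*
$$H(Z|XY)\le J+H(Z|BC)+H(Z|AW).\tag{9}$$
*In any other characteristic they satisfy*
$$H(A|XYZ)\le J+H(A|BCW),\tag{10}$$
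*and the corresponding inequalities for $B$ and $C$.*

**Proof:** Let $X_0=(A+B)\cap(C+W)$, $Y_0=(A+C)\cap(B+W)$ and $Z_0=(B+C)\cap(A+W)$. Then
$$H(X_0|X)+H(Y_0|Y)+H(Z_0|Z)\le J,\qquad H(Z|Z_0)\le H(Z|BC)+H(Z|AW).$$
Suppose that $a+b+c\in W$ with $a\in A$, $b\in B$, $c\in C$. Then $a+b\in X_0$, $a+c\in Y_0$ and $b+c\in Z_0$, and every element of $Z_0$ arises in this way. In characteristic two this gives $Z_0\subseteq X_0+Y_0$, and hence (9). Otherwise, $2a=(a+b)+(a+c)-(b+c)$ gives $A\cap(B+C+W)\subseteq X_0+Y_0+Z_0$, and hence (10). ∎

Let $A,B,C,X,Y,Z,W$ be generated, respectively, by
$$(1,0,0),\ (0,1,0),\ (0,0,1),\ (1,1,0),\ (1,0,1),\ (0,1,1),\ (1,1,1).\tag{11}$$
In $(\mathbb Z/2)^3$, the two sides of (10) are $1$ and $0$. So six cannot be replaced by seven in Theorem 1.

### B. An inequality valid over every field

Take an eighth variable $E$, and put
$$\begin{aligned}\Delta={}&J+H(A|BCW)+H(B|ACW)+H(C|ABW)\\&+H(X|AB)+H(Z|BC)+H(Z|AW)+I(Z;B)\\&+I(C;E)+I(A;X|E)+I(B;X|E)+H(Z|EXY)\\&+I(A;Y|EX)+I(B;Y|EX)+I(C;Y|EX).\end{aligned}$$

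**Proposition 3.** *Any eight subspaces over any field satisfy $H(Z|XY)\le3\Delta$.*

**Proof:** In characteristic two, use (9). Otherwise, combine the Shannon inequalities
$$\begin{aligned}H(Z|XY)&\le I(Z;B)+H(Z|BC)+H(C),\\H(C)&\le I(C;E)+H(C|EX)+H(X|E),\\H(X|E)&\le H(X|AB)+I(A;X|E)+I(B;X|E)+H(A|EX)+H(B|EX),\\H(S|EX)&\le I(S;Y|EX)+H(Z|EXY)+H(S|XYZ)\qquad(S=A,B,C)\end{aligned}$$
with the three forms of (10). The terms $J$ and $H(Z|EXY)$ are used three times, and every other term of $\Delta$ at most once. ∎

**Proof of Theorem 2:** Take the subgroups of $(\mathbb Z/4)^3$ generated by the vectors (11), together with
$$E=\langle(2,0,0),(0,2,0),(1,1,2)\rangle.$$
The terms of $\Delta$ not involving $E$ vanish. For example, $I(AB;CW|X)=4+4-2-6=0$.

The quotient by $E$ is $\langle a\rangle\oplus\langle c\rangle\cong\mathbb Z/2\oplus\mathbb Z/4$. In it, $A,B,C,X$ are generated by $a,\ a+2c,\ c,\ 2c$. Hence $I(C;E)=I(A;X|E)=I(B;X|E)=0$.

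The quotient by $E+X$ is $(\mathbb Z/2)^2$. In it, $A$ and $B$ are generated by $a$, $C$ by $c$, and $Y$ and $Z$ by $a+c$. Hence the remaining four terms vanish, and $\Delta=0$.

However, $|X+Y|=16$ and $|X+Y+Z|=32$, so $H(Z|XY)=1$. This violates Proposition 3, which holds on the closure of $\operatorname{con}\Upsilon_8^{li}$. For $n>8$, add constant variables. ∎

## V. CONCLUSION

For at most six variables, abelian and linear group characterizations generate the same cone, even before taking closures. Any extension that is valid for linear characterizations, including the Slepian–Wolf extension of [1, Theorem 6], may therefore be used to derive inequalities for $\Upsilon_6^{ab}$.

The least number of variables in which abelian groups violate an inequality valid over $\mathbb Q$ is exactly seven. For inequalities valid over every field, the least number is seven or eight. We have not determined which.

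## APPENDIX: PROOF OF THEOREM 3

We use the following standard facts about finite-dimensional $kQ$-modules [16].

Q1: Each indecomposable is preprojective, regular or preinjective. A linear form in the dimension vector, the *defect*, is negative, zero or positive accordingly. Projectives are preprojective.

Q2: Regard each nonregular indecomposable as its own *type*, and all regular ones as a single type. The types can be totally ordered, with preprojectives first and preinjectives last, so that $\operatorname{Hom}(u,u')=0$ if $u>u'$ and $\operatorname{Ext}^1(u,u')=0$ if $u<u'$. A nonregular indecomposable has endomorphism ring $k$ and no self-extensions.

Q3: Regular modules are closed under kernels, images and cokernels. The simple objects of this category have endomorphism ring $k$, and the Auslander–Reiten translation $\tau$ permutes them.

Put $\Lambda=OQ\otimes OQ$. A bar denotes reduction modulo $p$. Subscripts $1$ and $2$ refer to the two tensor factors.

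### A. Product lattices

Every $kQ$-module lifts to an $OQ$-lattice, by lifting its matrices. The standard resolution of a quiver representation shows that an $OQ$-lattice has projective dimension at most one. A *product lattice* $A=u\otimes b$, with $u,b$ lattices over $OQ$, therefore has projective dimension at most two. Tensoring the two resolutions gives, for every $\Lambda$-module $L$,
$$\operatorname{Ext}^2(A,L)=\big(\operatorname{Ext}^1(u,OQ)\otimes\operatorname{Ext}^1(b,OQ)\big)\otimes_\Lambda L.\tag{12}$$
This functor is right exact. If $pL=0$, it vanishes on $L$ whenever $\operatorname{Ext}^1_1(\bar u,L)=0$ or $\operatorname{Ext}^1_2(\bar b,L)=0$, where these groups are taken over $kQ$.

Call $A$ *special* if $\bar u$ and $\bar b$ are simple regular. In that case $\operatorname{Hom}(\bar u,kQ)=0$. The dual of a two-term projective resolution of $u$ is then injective modulo $p$, so $\operatorname{Ext}^1(u,OQ)$ is free over $O$. Its $O$-dual $\tau u$ is a lattice that lifts $\tau\bar u$. Thus $\tau A=\tau u\otimes\tau b$ is again special. Writing $*$ for the $O$-dual, (12) becomes
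$$\operatorname{Ext}^2(A,L)=(\tau A)^*\otimes_\Lambda L.\tag{13}$$

For a finite-length $\Lambda$-module $L$, let $\theta(L)=(\theta_1,\theta_2)$ be its defects over the two factors, computed from lengths. Call $L$ *positive* if every quotient has $\theta\ge0$ in the lexicographic order. Positive modules are closed under quotients and extensions.

**Lemma 6.** *Every nonzero finite-length $\Lambda$-module $L$ has one of the following properties.*

1) *For some product lattice $A$, there is a surjection $L\to\bar A$ whose kernel $L'$ satisfies $\operatorname{Ext}^2(A,L')=0$.*
2) *$L$ is positive, and $A^*\otimes_\Lambda L\ne0$ for some special $A$.*

**Proof:** Each $p^sL/p^{s+1}L$ is a quotient of $\bar L$. For property 1, it therefore suffices to find a surjection $\bar L\to\bar A$ such that $\operatorname{Ext}^2(A,-)$ vanishes on its source and its kernel. Likewise, $L$ is positive if $\bar L$ is.

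Decompose $\bar L$ over the first factor, and let $I_1$ be the sum of the summands whose type is not the lowest one present. By Q2, $I_1$ is preserved by all endomorphisms over that factor, so it is a $\Lambda$-submodule. Put $R=\bar L/I_1$.

Suppose that the lowest type is a nonregular $\bar u$. Then $R=\bar u\otimes B$ for some nonzero $kQ$-module $B$. Take a simple quotient $\bar b$ of $B$. The functor $\operatorname{Ext}^1_1(\bar u,-)$ vanishes on $I_1$ and on sums of copies of $\bar u$. So property 1 holds.

Otherwise, $R$ is regular and $I_1$ is preinjective over the first factor. Define $I_2\subseteq R$ in the same way using the second factor, and put $R'=R/I_2$. Let $Y$ denote $I_2$ as a module over the second factor alone. By Q2, $I_2$ is the image of the evaluation map $\operatorname{Hom}_2(Y,R)\otimes Y\to R$. The module $\operatorname{Hom}_2(Y,R)$ is a kernel of a map between finite powers of $R$. By Q3, it is regular over the first factor, and hence so are $I_2$ and $R'$.

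Suppose that the type of $R'$ over the second factor is a nonregular $\bar b$. Then $R'=B\otimes\bar b$ with $B$ nonzero and regular. Take a simple regular quotient $\bar u$ of $B$. The functor $\operatorname{Ext}^1_1(\bar u,-)$ vanishes on $I_1$. The functor $\operatorname{Ext}^1_2(\bar b,-)$ vanishes on $I_2$ and on sums of copies of $\bar b$. Again property 1 holds.

In the remaining case, $R'$ is regular over both factors. Nonzero quotients of $I_1$ have $\theta_1>0$, and quotients of $I_2$ and $R'$ have $\theta_1,\theta_2\ge0$. Thus $L$ is positive. Choose a simple regular $\bar u$ with $\operatorname{Hom}_1(R',\bar u)\ne0$. Then $B=u^*\otimes_1R'$ is nonzero. It is a cokernel of a map between finite powers of $R'$, so it is regular. A surjection from $B$ to a simple regular $\bar b$ corresponds to a nonzero map $R'\to\bar u\otimes\bar b=\bar A$. Since $A^*\otimes_\Lambda\bar L$ is the $k$-dual of $\operatorname{Hom}(\bar L,\bar A)$, property 2 holds. ∎

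**Lemma 7.** *Let $L$ be positive, let $A$ be special, and put $V=A^*\otimes_\Lambda L$. The natural map $L\to\operatorname{Hom}_O(A^*,V)=A\otimes V$ is onto, and its kernel is positive.*

**Proof:** Let $J$ be the image of $\bar L\to\bar A\otimes\bar V$. The target is regular over both factors, so $\theta_1(J),\theta_2(J)\le0$. Positivity forces both to vanish. By Q1 and Q2, $J$ is regular over both factors.

In the abelian category of such modules, $\bar A=\bar u\otimes\bar b$ is simple with endomorphism ring $k$. Indeed, any subobject is $\bar u\otimes B$ for a regular submodule $B$ of $\bar b$. Hence $J=\bar A\otimes V'$ for a subspace $V'\subseteq\bar V$. The map is evaluation on $\operatorname{Hom}(\bar L,\bar A)$, so no nonzero functional on $\bar V$ vanishes on $V'$. Thus $V'=\bar V$, and Nakayama's lemma gives surjectivity.

Let $L'$ be the kernel. Since $\theta(A\otimes V)=0$, every submodule $L''\subseteq L'$ satisfies $\theta(L'/L'')=\theta(L/L'')\ge0$. ∎

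### B. The induction

The removal of successive top layers below is similar to Lusztig's induction for nilpotent varieties [14].

We use induction on the total length of the cohomology of a finite complex $M$. The zero complex dominates itself. Otherwise, shift $M$ so that its highest nonzero cohomology is $L=H^0M$.

For a submodule $L'\subseteq L$, define $M'=M(L')$ by the triangle $M'\to M\to L/L'$. Then $H^0M'=L'$, and the other cohomology is unchanged. For every product lattice $A$,
$$\operatorname{Ext}^2(A,M')=\operatorname{Ext}^2(A,L'),\qquad\operatorname{Ext}^j(A,M')=0\quad(j>2).$$
If $N'$ dominates $M'$, the second statement also holds for $N'$, by (2). For $Y=M'$ or $N'$ we then have $c(A,Y[1])=\ell\operatorname{Ext}^2(A,Y)-\chi(A,Y)$. By (2) again, hypothesis (3) holds as soon as
$$\ell\operatorname{Ext}^2(A,N')\ge\ell\operatorname{Ext}^2(A,L').\tag{14}$$

Suppose that $L$ has property 1 of Lemma 6. By induction, some $N'$ dominates $M(L')$. The right side of (14) is zero, so Proposition 1 applies with $V=k$.

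Suppose instead that $L$ has property 2, with special lattice $A$. Starting from $L_0=L$, put
$$A_s=\tau^sA,\qquad V_s=A_s^*\otimes_\Lambda L_s,\qquad L_{s+1}=\ker(L_s\to A_s\otimes V_s).$$
By Lemma 7, every $L_s$ is positive and $L_s/L_{s+1}=A_s\otimes V_s$. Since $L$ has finite length and $V_0\ne0$, there is a first index $r\ge1$ with $V_r=0$. By induction, some $N_r$ dominates $M(L_r)$.

For $s=r-1,\dots,0$, we use Proposition 1 to construct a triangle
$$N_{s+1}\to N_s\to A_s\otimes D^{\ell(V_s)}$$
in which $N_s$ dominates $M(L_s)$. By (13), $\operatorname{Ext}^2(A_s,L_{s+1})=V_{s+1}$. So condition (14) reads
$$\ell\operatorname{Ext}^2(A_s,N_{s+1})\ge\ell(V_{s+1}).$$

This is trivial for $s=r-1$. For smaller $s$, we have $\operatorname{Ext}^3(A_s,N_{s+2})=0$. The triangle that defines $N_{s+1}$ and formula (13) then give a surjection
$$\operatorname{Ext}^2(A_s,N_{s+1})\longrightarrow(A_{s+1}^*\otimes_\Lambda A_{s+1})\otimes D^{\ell(V_{s+1})}.$$
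Evaluation maps $A_{s+1}^*\otimes_\Lambda A_{s+1}$ onto $O$, so the required inequality holds. The final complex $N_0$ dominates $M$. ∎
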